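\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\supp}[1]{\lceil #1\rceil}
\newcommand{\pt}[1]{\overline{#1}}
\newcommand{\lf}[2]{\mathrel{{#1}^{#2}}}
\newcommand{\ex}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\mathrm{id}}
\newcommand{\St}{\mathord{\dagger}}
\newcommand{\Sg}{\mathord{\pm}}
\newcommand{\Fw}{\mathord{\rightarrow}}
\newcommand{\Bw}{\mathord{\leftarrow}}
\newcommand{\EM}{\mathord{\leftrightarrow}}
\newcommand{\Le}{\mathord{\leq}}
\newcommand{\Ge}{\mathord{\geq}}

\begin{document}
\title{A Classification of the Compositional Liftings\\ of Relations to Discrete Probability Distributions}
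\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic simulations and bisimulations are defined by lifting a relation on states to a relation on distributions. Deng and Du showed that several common liftings coincide with the smallest one that respects point distributions and convex combinations. We ask what the larger ones are. For discrete distributions, exactly six operations have these two properties, are monotone, and laxly preserve the composition of relations. Four of them look at no more than the supports. The other two are the standard lifting and a \emph{signed} lifting, which is decided by connected components instead of maximum flows. It yields the usual probabilistic bisimilarity, but a different similarity, and its bisimulations can be quadratically smaller.

For subdistributions, with convexity strengthened to compatibility with sequential composition, there are exactly 55 operations. Fourteen of them are not induced by any preorder on subdistributions. Both classifications hold for finite supports, and also for countable supports when countable convex combinations are allowed.
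\end{abstract}

\section{Introduction}
A transition of a probabilistic process leads to a distribution over states. To use a relation $R$ on states as a simulation or bisimulation, one therefore has to say when $R$ relates two distributions. The literature does this by means of equivalence classes \cite{LS91}, weight functions \cite{SL94}, or network flows \cite{BEM00}.

Deng and Du \cite{DD11} reconciled these approaches. All of them describe the smallest relation $R^{\St}$ that relates the point distributions of related states and is closed under convex combinations. From this, and from a correspondence with the Kantorovich metric, they argued that there is in essence a single lifting operation, and that it is the right one.

Their argument compares the definitions that happen to have been proposed. We ask which definitions are \emph{possible}. We keep the two closure conditions and drop the word ``smallest''. In its place we require the two properties that make similarity a preorder: a larger relation has a larger lifting, and the composite of two liftings is contained in the lifting of the composite. The question then has a complete answer.
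\begin{enumerate}
\item There are exactly six such operations on discrete distributions (Theorem~\ref{t:six}). Five are familiar: the standard lifting, the lower, upper and Egli--Milner liftings of supports, and the trivial one. The sixth restricts $R$ to the two supports and asks that every connected component carry equal mass on both sides. For finite supports this amounts to allowing negative weights, so we call it the \emph{signed lifting}.

\item On subdistributions we require compatibility with sequential composition, which gives the relators for the subdistribution monad in the sense of \cite{DGL17}. There are exactly 55 of them, and we list them all (Theorem~\ref{t:55}).

\item Exactly two of the six operations yield probabilistic bisimilarity, the standard one and the signed one (Theorem~\ref{t:bisim}). They are the least and the greatest identity-preserving lax extensions of the distribution functor, and at least $2^{2^{\aleph_0}}$ non-convex ones lie between them (Theorem~\ref{t:lax}). The standard lifting becomes the only nontrivial one of the six once closure under limits is added (Theorem~\ref{t:unique}).
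\end{enumerate}

\paragraph{Related work}
The closest classification is due to Sato \cite{Sat14}, who builds on \cite{KS13}. He showed that there are five congruent and substitutive preorders on the countable distribution monad, and 41 on the countable subdistribution monad. A preorder $\sqsubseteq$ induces an operation $R\mapsto{\sqsubseteq};R^{\St};{\sqsubseteq}$ \cite{HJ04}. Conversely, an operation determines a preorder by its action on identity relations. We classify the action on \emph{all} relations, and find one operation on distributions and fourteen on subdistributions that no preorder induces. We borrow from Sato the idea of reducing to convex preorders on a real interval, and the guards of Section~\ref{s:sub} are modelled on his preorders.

Lax extensions are a standard tool for coalgebraic bisimulation; see e.g.\ \cite{MV15,GHNSW24}. Uniqueness results are known when composition has to be preserved exactly \cite{GHNSW26}. For lax preservation, Goncharov et al.\ \cite{GHNSW25} prove that every functor preserving inverse images has a greatest identity-preserving lax extension. They work it out for exponential functors and obtain small ``twisted'' bisimulations for labelled transition systems. We identify this extension for distributions. It resembles the coBarr relator studied in \cite{GHNSW25}, which takes connected components in the whole state space and does not respect composition. Taking them inside the supports repairs this. We have not seen the signed lifting elsewhere.

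\paragraph{Outline of the paper}
Section~\ref{s:lift} gives the axioms and the examples. Section~\ref{s:six} classifies the liftings to distributions, and Section~\ref{s:sub} those to subdistributions. Section~\ref{s:just} examines the convexity axiom and singles out the standard lifting. Section~\ref{s:bis} draws the consequences for simulation and bisimulation, and Section~\ref{s:con} concludes.

\section{Lifting relations}\label{s:lift}
A \emph{subdistribution} on a set $S$ is a function $\Delta:S\to[0,1]$ whose mass $|\Delta|=\sum_s\Delta(s)$ is at most $1$. It is a \emph{distribution} if $|\Delta|=1$. We write $\supp\Delta$ for the support, $\pt s$ for the point distribution at $s$, $f_*\Delta$ for the image under a function $f$, and $\ex\Delta a$ for $\sum_s\Delta(s)a(s)$. The composite of two relations is $R;Q$, the image of a set under $R$ is $R(A)$, and $1_A$ is the indicator function of $A$.

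We treat two settings at once. In the \emph{finite setting} all supports and index sets are finite. In the \emph{countable setting} both may be countably infinite. Statements hold in either setting unless we say otherwise.

\begin{definition}\label{d:lifting}
A \emph{lifting} $L$ assigns to all sets $S,T$ and every $R\subseteq S\times T$ a relation $R^L$ between distributions on $S$ and distributions on $T$, such that
\begin{itemize}
\item[(L1)] $s\mathrel R t$ implies $\pt s\lf RL\pt t$;
\item[(L2)] if $\Delta_i\lf RL\Theta_i$ for all $i$, then $\sum_ip_i\Delta_i\lf RL\sum_ip_i\Theta_i$, where $p_i\geq0$ and $\sum_ip_i=1$;
\item[(L3)] $R\subseteq Q$ implies $R^L\subseteq Q^L$;
\item[(L4)] $R^L;Q^L\subseteq(R;Q)^L$.
\end{itemize}
\end{definition}

\begin{definition}\label{d:relator}
A \emph{relator} $L$ assigns in the same way relations between \emph{sub}distributions, subject to (L1), (L3), (L4) and
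\begin{itemize}
\item[(L5)] $\Delta\lf\id L\Delta$ for all $\Delta$;
\item[(L6)] if $\Delta\lf RL\Theta$, and $\Delta_s\lf QL\Theta_t$ whenever $s\mathrel Rt$, then $\sum_s\Delta(s)\Delta_s\lf QL\sum_t\Theta(t)\Theta_t$.
\end{itemize}
\end{definition}

Condition (L6) is compatibility with sequential composition. Definition~\ref{d:relator} is the notion of relator for a monad used in \cite{DGL17}, whose further axiom on inverse images follows from (L4) and Lemma~\ref{l:basic} below. Applying (L6) to $p\lf\id Lp$ shows that a relator satisfies (L2), even when $\sum_ip_i\leq1$. In particular it restricts to a lifting on distributions.

We compare and intersect operations pointwise. The \emph{mirror} of $L$ sends $R$ to $((R^{-1})^L)^{-1}$. Liftings and relators are closed under intersections and mirrors.

The \emph{support graph} of $(\Delta,R,\Theta)$ is the bipartite graph with left vertices $\supp\Delta$, right vertices $\supp\Theta$, and an edge $(s,t)$ whenever $s\mathrel Rt$. A connected component is \emph{balanced} if the $\Delta$-mass of its left side equals the $\Theta$-mass of its right side.

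\begin{definition}\label{d:examples}
For subdistributions $\Delta,\Theta$ we put
\begin{itemize}
\item $\Delta\lf R\St\Theta$ if some \emph{weight function} $w:S\times T\to[0,1]$, zero outside $R$, has marginals $\Delta$ and $\Theta$;
\item $\Delta\lf R\Sg\Theta$ if every component of the support graph is balanced;
\item $\Delta\lf R\Fw\Theta$ if no left vertex of the support graph is isolated;
\item $\Delta\lf R\Le\Theta$ if $\Delta\lf R\St\Theta'$ for some $\Theta'$ that is pointwise at most $\Theta$;
\item $\Delta\lf R\top\Theta$ always.
\end{itemize}
The mirrors of $\Fw$ and $\Le$ are written $\Bw$ and $\Ge$, and $\EM=\Fw\cap\Bw$.
\end{definition}

We call $\St$ the \emph{standard} and $\Sg$ the \emph{signed} lifting. Both are their own mirrors, and $\St\subseteq\Sg\subseteq\EM$. Also $\St=\Le\cap\Ge$, and these three operations agree on distributions. The only external result used in our proofs is the following.

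\begin{theorem}[Strassen \cite{Str65}]\label{t:strassen}
$\Delta\lf R\Le\Theta$ if and only if $\Delta(A)\leq\Theta(R(A))$ for all $A\subseteq S$.
\end{theorem}

This is usually stated for distributions. The general case follows by giving $\Delta$ a new state of mass $|\Theta|-|\Delta|$, related to everything, and normalising.

The signed lifting has two other presentations. Call functions $a:\supp\Delta\to[0,1]$ and $b:\supp\Theta\to[0,1]$ \emph{matched} if $a(s)=b(t)$ for every edge $(s,t)$ of the support graph.

\begin{proposition}\label{p:signed}
\begin{enumerate}
\item $\Delta\lf R\Sg\Theta$ if and only if $\ex\Delta a=\ex\Theta b$ for all matched $a,b$.
\item For finite supports, $\Delta\lf R\Sg\Theta$ if and only if some real-valued function on the edges of the support graph has marginals $\Delta$ and $\Theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
A matched pair is just a function on the vertices that is constant on components, which gives (1). For (2), summing such a function over the edges of a component shows that the component is balanced. Conversely, take a spanning tree of each component and give all other edges weight $0$. Repeatedly remove a leaf, giving its remaining edge the weight that makes the marginal at that leaf correct. The marginal at the last vertex is then correct because the component is balanced.
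\end{proof}

\begin{example}\label{e:N}
Let $N=\{(0,0),(0,1),(1,1)\}$ be the order on $\{0,1\}$, and let $\beta_p=p\pt1+(1-p)\pt0$. Then $\beta_p\lf N\St\beta_q$ if and only if $p\leq q$. In contrast, $\beta_p\lf N\Sg\beta_q$ for all $p,q\in(0,1)$, with weights $w(1,1)=p$, $w(0,0)=1-q$ and $w(0,1)=q-p$.
\end{example}

\begin{proposition}\label{p:examples}
All the operations in Definition~\ref{d:examples} are relators, and hence restrict to liftings.
\end{proposition}
\begin{proof}
It suffices to treat $\Fw$, $\Le$ and $\Sg$. Conditions (L1), (L3) and (L5) are immediate; for $\Sg$, note that adding edges only merges components.

For $\Fw$, both (L4) and (L6) follow by choosing a neighbour twice. For $\Le$, (L4) follows from Theorem~\ref{t:strassen}. In (L6), if $w$ witnesses $\Delta\lf R\Le\Theta$ and $w_{st}$ witnesses $\Delta_s\lf Q\Le\Theta_t$, then $\sum_{s,t}w(s,t)w_{st}$ witnesses the conclusion.

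For (L4) in the case of $\Sg$, suppose $\Delta\lf R\Sg\Theta\lf Q\Sg\Gamma$, and let $a,c$ be matched for $(\Delta,R;Q,\Gamma)$. Each $t\in\supp\Theta$ has a neighbour $s\in\supp\Delta$ and a neighbour $u\in\supp\Gamma$, and $a(s)=c(u)$ for \emph{every} choice of these two neighbours. Let $b(t)$ be this common value. Then $a,b$ are matched and so are $b,c$. Hence
\begin{equation}\label{e:comp}
\ex\Delta a=\ex\Theta b=\ex\Gamma c .
\end{equation}
For (L6), let $a,b$ be matched for the triple in the conclusion. If $(s,t)$ is an edge for $(\Delta,R,\Theta)$, then the support graph of $(\Delta_s,Q,\Theta_t)$ is a subgraph of that of the conclusion, so $\ex{\Delta_s}a=\ex{\Theta_t}b$. Thus $s\mapsto\ex{\Delta_s}a$ and $t\mapsto\ex{\Theta_t}b$ are matched, and they have the same expectation under $\Delta$ and $\Theta$ respectively. This is the required equality.
\end{proof}

For $R\subseteq S\times T$, let $\sqsubseteq_R$ be the partial order $\id\cup R$ on the disjoint union $S\uplus T$.

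\begin{lemma}\label{l:basic}
Let $L$ be a lifting or a relator.
\begin{enumerate}
\item $\St\subseteq L$.
\item \emph{(Renaming)} Suppose $\Delta\lf RL\Theta$. Let $f,g$ be functions on $\supp\Delta,\supp\Theta$ with $f(s)\mathrel Qg(t)$ for every edge $(s,t)$ of the support graph. Then $f_*\Delta\lf QLg_*\Theta$.
\item $\sqsubseteq_R^L$ is a preorder. For $\Delta$ on $S$ and $\Theta$ on $T$, we have $\Delta\lf RL\Theta$ if and only if $\Delta\sqsubseteq_R^L\Theta$.
\end{enumerate}
Parts (2) and (3) use only (1), (L3) and (L4).
\end{lemma}
\begin{proof}
For (1), write $\Delta=\sum w(s,t)\pt s$ and $\Theta=\sum w(s,t)\pt t$, and apply (L1) and (L2). For (2), let $F=\{(f(s),s)\mid s\in\supp\Delta\}$ and $G=\{(t,g(t))\mid t\in\supp\Theta\}$. Then $f_*\Delta\lf F\St\Delta\lf RL\Theta\lf G\St g_*\Theta$ and $F;R;G\subseteq Q$. In (3), reflexivity follows from (1), transitivity from (L4), and the equivalence from (2).
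\end{proof}

\section{Classifying the liftings}\label{s:six}
The idea of the classification is that one related pair beyond those of a known lifting forces a great many more. Renaming reduces the pair to two states. The three lemmas below then spread it over an interval, over a finite graph, and over arbitrary supports.

\subsection{Three spreading lemmas}

\begin{lemma}\label{l:interval}
Let $\preceq$ be a preorder on $[0,1]$ that is convex as a subset of the plane, and suppose $p\preceq q$ with $p>q$. Then $x\preceq y$ whenever $1>x>y>0$. We may also take $x=1$ if $p=1$, and $y=0$ if $q=0$.
\end{lemma}
\begin{proof}
Let $1>x>y>0$. Choose an integer $n$ so large that $\lambda=\frac{x-y}{n(p-q)}$ is at most $\min(y,1-x)$. For $z\in[y,x]$ the number $r=\frac{z-\lambda p}{1-\lambda}$ lies in $[0,1]$, so
\[z=\lambda p+(1-\lambda)r\ \preceq\ \lambda q+(1-\lambda)r=z-\tfrac{x-y}n .\]
After $n$ such steps we have $x\preceq y$. If $p=1$, mixing with $1\preceq1$ gives $1\preceq z$ for all $z\in[q,1]$. If $q=0$, mixing with $0\preceq0$ gives $z\preceq0$ for all $z\in[0,p]$. The remaining cases follow by transitivity.
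\end{proof}

Passing to the converse preorder gives the corresponding statement for $p<q$. In the next two lemmas $L$ is a lifting.

\begin{lemma}\label{l:slide}
Let $\sqsubseteq$ be a preorder on a set, and let $H$ be a connected graph on a finite subset $Z$. Suppose that for every edge $\{x,y\}$, the relation $\sqsubseteq^L$ holds between any two distributions with support $\{x,y\}$. Then it holds between any two distributions $\Delta,\Theta$ with support $Z$.
\end{lemma}
\begin{proof}
Since $H$ is connected, $\Theta-\Delta=\sum_ec_e(\pt{y_e}-\pt{x_e})$ for some reals $c_e$, where $e=\{x_e,y_e\}$ ranges over the edges. Starting from $\Delta$, add the vectors $\frac{c_e}n(\pt{y_e}-\pt{x_e})$ one at a time, going through all the edges $n$ times. We end at $\Theta$. Every intermediate vector is coordinatewise within $\frac1n\sum_e|c_e|$ of a point on the segment from $\Delta$ to $\Theta$. For large $n$ it is therefore a distribution with support $Z$. Consecutive distributions differ only on the ends of one edge, so they are related by the hypothesis, reflexivity and (L2). Now use transitivity.
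\end{proof}

Fix $R\subseteq S\times T$. Call a pair of nonempty finite sets $A\subseteq S$, $B\subseteq T$ \emph{free} if $R^L$ relates every distribution with support $A$ to every distribution with support $B$.

\begin{lemma}\label{l:patch}
Let $\Delta,\Theta$ be distributions. Suppose that for all $s\in\supp\Delta$ and $t\in\supp\Theta$ there is a free pair $(A_{st},B_{st})$ with $s\in A_{st}\subseteq\supp\Delta$ and $t\in B_{st}\subseteq\supp\Theta$. Then $\Delta\lf RL\Theta$.
\end{lemma}
\begin{proof}
Let $U_{st}$ and $V_{st}$ be the uniform distributions on $A_{st}$ and $B_{st}$. Let $m_{st}>0$ be the least value taken by $\Delta$ on $A_{st}$ or by $\Theta$ on $B_{st}$, and put $\epsilon_{st}=\frac12\Delta(s)\Theta(t)m_{st}$. Then $\sum\epsilon_{st}U_{st}\leq\frac12\Delta$ and $\sum\epsilon_{st}V_{st}\leq\frac12\Theta$. So the remainders $\Delta'=\Delta-\sum\epsilon_{st}U_{st}$ and $\Theta'=\Theta-\sum\epsilon_{st}V_{st}$ are nonnegative and have the same mass $c>0$. With $c_{st}=\Delta'(s)\Theta'(t)/c$ we obtain
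\[\Delta=\sum_{s,t}(\epsilon_{st}U_{st}+c_{st}\pt s),\qquad\Theta=\sum_{s,t}(\epsilon_{st}V_{st}+c_{st}\pt t).\]
Corresponding summands have equal mass, and their supports are $A_{st}$ and $B_{st}$. They are related after normalisation, so (L2) applies.
\end{proof}

\subsection{The six liftings}

\begin{theorem}\label{t:six}
There are exactly six liftings, namely $\St$, $\Sg$, $\EM$, $\Fw$, $\Bw$ and $\top$.
\end{theorem}
\begin{proof}
They are liftings by Proposition~\ref{p:examples}. The triple $(\beta_{2/3},N,\beta_{1/3})$ separates $\St$ from the rest, and $(\beta_{2/3},\id,\beta_{1/3})$ separates $\St$ and $\Sg$ from the last four. These four are told apart by $(\beta_0,\id,\beta_{1/2})$ and $(\beta_{1/2},\id,\beta_0)$. Now let $L$ be any lifting.
\begin{enumerate}
\item \emph{If $L\neq\St$, then $\Sg\subseteq L$.}

By Theorem~\ref{t:strassen} there are $\Delta\lf RL\Theta$ and a set $A$ with $\Delta(A)>\Theta(R(A))$. Renaming by $1_A$ and $1_{R(A)}$ gives $\beta_p\lf NL\beta_q$ for some $p>q$. By Lemma~\ref{l:interval} and $\St\subseteq L$, we get $\beta_p\lf NL\beta_q$ for all $p,q\in(0,1)$.

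Now let $R$ be arbitrary. We claim that nonempty finite sets $A,B$ form a free pair whenever the bipartite graph $H$ induced by $R$ on $A\uplus B$ is connected. For an edge $(s,t)$, renaming by $0\mapsto s$, $1\mapsto t$ establishes the hypothesis of Lemma~\ref{l:slide} for $\sqsubseteq_R$ and $H$. Let $\Delta,\Theta$ have supports $A,B$. Form $\Delta'$ from $\Delta$ by letting each vertex of $A$ keep half of its mass and share the other half equally among its neighbours in $H$. Form $\Theta'$ from $\Theta$ in the same way. Both have support $A\uplus B$, so
\[\Delta\ \sqsubseteq_R^{\St}\ \Delta'\ \sqsubseteq_R^L\ \Theta'\ \sqsubseteq_R^{\St}\ \Theta .\]
The claim follows by Lemma~\ref{l:basic}.

In a connected support graph, any left vertex and any right vertex are joined by a finite path, whose vertices form a free pair. By Lemma~\ref{l:patch}, $R^L$ relates all distributions whose support graph is connected. Every pair in $R^{\Sg}$ is a convex combination of such pairs, one for each component.

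\item \emph{If $L\not\subseteq\Sg$, then $\EM\subseteq L$.}

Renaming by the indicator of an unbalanced component gives $\beta_p\lf\id L\beta_q$ with $p\neq q$. Swapping $0$ and $1$ gives $\beta_{1-p}\lf\id L\beta_{1-q}$. So Lemma~\ref{l:interval} applies in both directions, and $\id^L$ relates any two distributions with support $\{0,1\}$. By renaming and Lemma~\ref{l:slide}, it relates any two distributions with the same finite support.

Suppose the graph induced by $R$ on nonempty finite sets $A,B$ has no isolated vertex. The uniform distribution on its edges is a weight function whose marginals have supports $A$ and $B$. Composing with $\id^L$ on both sides shows that $(A,B)$ is free. If $\Delta\lf R\EM\Theta$, then any $s\in\supp\Delta$ and $t\in\supp\Theta$ have neighbours $t'$ and $s'$, and $(\{s,s'\},\{t,t'\})$ is free. Lemma~\ref{l:patch} gives $\Delta\lf RL\Theta$.

\item \emph{If $L\not\subseteq\Fw$, then $\Bw\subseteq L$.}

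By (2) we have $\EM\subseteq L$. Renaming by the indicator of an isolated left vertex and the constant $0$ gives $\beta_p\lf\id L\beta_0$ with $p>0$. By mixing with $\beta_0$ we may assume $p<1$. Let $\Delta\lf R\Bw\Theta$, let $A$ be the nonempty set of non-isolated left vertices, and fix $u\in A$. Put
\[\Delta_1=\sum_{s\in A}\Delta(s)\pt s+\sum_{s\notin A}\Delta(s)\big(p\pt s+(1-p)\pt u\big),\qquad
\Delta_2=\sum_{s\in A}\Delta(s)\pt s+\sum_{s\notin A}\Delta(s)\pt u .\]
Their supports are $\supp\Delta$ and $A$. Renaming and (L2) give the middle step of
$\Delta\lf\id\EM\Delta_1\lf\id L\Delta_2\lf R\EM\Theta$. Hence $\Delta\lf RL\Theta$.
\end{enumerate}
If $L\subseteq\EM$, then (1) and (2) show that $L$ is $\St$, $\Sg$ or $\EM$. If $L$ is contained in exactly one of $\Fw$ and $\Bw$, it equals that one, by (3) or its mirror image. Otherwise $L$ contains both. On $S\uplus T$ we always have $\Delta\lf\id\Fw\frac12(\Delta+\Theta)\lf\id\Bw\Theta$, so $L=\top$ by (L3) and Lemma~\ref{l:basic}(3).
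\end{proof}

\section{Lifting to subdistributions}\label{s:sub}
Subdistributions model computations that may diverge. A relator may now let mass grow or shrink, and it may treat computations of mass $1$ specially. We express the latter by two \emph{guards}. For a lifting $K$, define
\[\begin{array}{lcl}
\Delta\lf R{\ell(K)}\Theta&\text{if}&|\Delta|<1,\ \text{ or }\ |\Delta|=|\Theta|=1\text{ and }\Delta\lf RK\Theta;\\[2pt]
\Delta\lf R{r(K)}\Theta&\text{if}&|\Theta|<1,\ \text{ or }\ |\Delta|=|\Theta|=1\text{ and }\Delta\lf RK\Theta.
\end{array}\]

\begin{lemma}\label{l:guard}
If $K\subseteq\Bw$, then $\ell(K)$ is a relator. If $K\subseteq\Fw$, then $r(K)$ is a relator.
\end{lemma}
\begin{proof}
By symmetry we consider $\ell(K)$, where only (L6) is not immediate. Suppose $\sum_s\Delta(s)\Delta_s$ has mass $1$. Then so have $\Delta$ and all $\Delta_s$ with $s\in\supp\Delta$. Hence $|\Theta|=1$ and $\Delta\lf RK\Theta$, and for every edge $(s,t)$ we have $|\Theta_t|=1$ and $\Delta_s\lf QK\Theta_t$. Every $t\in\supp\Theta$ lies on an edge, so $\sum_t\Theta(t)\Theta_t$ has mass $1$. By Theorem~\ref{t:six} and Proposition~\ref{p:examples}, $K$ satisfies (L6). Apply it with the set of edges in place of $R$.
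\end{proof}

\begin{theorem}\label{t:55}
There are exactly 55 relators. They are listed in the following table, where a row fixes $C$, a column fixes the form of the relator, and a cell lists the permitted liftings $K$.
\[\renewcommand{\arraystretch}{1.15}
\begin{array}{c|c|c|c|c|r}
C&\ C\text{ alone}\ &C\cap\ell(K)&C\cap r(K)&C\cap\ell(K)\cap r(K)&\text{number}\\\hline
\top&\text{yes}&\St,\Sg,\EM,\Bw&\St,\Sg,\EM,\Fw&\St,\Sg,\EM&12\\
\Fw&\text{yes}&\St,\Sg,\EM&\St,\Sg,\EM,\Fw&\St,\Sg,\EM&11\\
\Bw&\text{yes}&\St,\Sg,\EM,\Bw&\St,\Sg,\EM&\St,\Sg,\EM&11\\
\EM&\text{yes}&\St,\Sg,\EM&\St,\Sg,\EM&\St,\Sg,\EM&10\\
\Le&&\St&&\St&2\\
\Le\cap\Bw&&\St&&\St&2\\
\Ge&&&\St&\St&2\\
\Ge\cap\Fw&&&\St&\St&2\\
\Sg&&&&\St,\Sg&2\\
\St&&&&\St&1
\end{array}\]
\end{theorem}

To prove the theorem we fix a relator $L$. We first find its row, by looking at masses below $1$, and then its column.

\subsection{Masses below one}

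\begin{lemma}\label{l:scale}
If $|\Delta|,|\Theta|<1$ and $0<\epsilon\leq1$, then $\Delta\lf RL\Theta$ if and only if $\epsilon\Delta\lf RL\epsilon\Theta$.
\end{lemma}
\begin{proof}
($\Rightarrow$) This is (L2) with the single coefficient $\epsilon$.

($\Leftarrow$) Choose $c\in(0,1)$ with $|\Delta|,|\Theta|\leq c$, and an integer $n$ with $\frac1{n\epsilon}+c\leq1$. On $S\uplus T$ put $\Gamma_k=(1-\frac kn)\Delta+\frac kn\Theta$. For $0\leq k<n$, the function $\Xi_k=\frac1c\big((1-\frac{k+1}n)\Delta+\frac kn\Theta\big)$ is a subdistribution, and
\[\Gamma_k=\tfrac1{n\epsilon}(\epsilon\Delta)+c\,\Xi_k\quad\sqsubseteq_R^L\quad\tfrac1{n\epsilon}(\epsilon\Theta)+c\,\Xi_k=\Gamma_{k+1}.\]
Since $\Gamma_0=\Delta$ and $\Gamma_n=\Theta$, Lemma~\ref{l:basic}(3) finishes the proof.
\end{proof}

The \emph{core} $C$ of $L$ is defined by letting $\Delta\lf RC\Theta$ if $\frac12\Delta\lf RL\frac12\Theta$. It contains $L$ and inherits (L1)--(L4). By Lemma~\ref{l:scale}, it is invariant under scaling both subdistributions by the same positive factor, and it agrees with $L$ when both masses are below $1$. The operations of Definition~\ref{d:examples} are also invariant under scaling, so any of them that contains $L$ contains $C$.

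Let $\{*\}$ be a one-point set, and write $p\preceq q$ if $p\pt*\lf\id Lq\pt*$. This is a convex preorder on $[0,1]$.

\begin{lemma}\label{l:mass}
Let $a,b$ take values in $[0,1]$.
\begin{enumerate}
\item If $\Delta\lf RL\Theta$ and $a(s)\preceq b(t)$ for every edge $(s,t)$, then $\ex\Delta a\preceq\ex\Theta b$.
\item If $\Gamma$ is a subdistribution and $a(s)\preceq b(s)$ for all $s\in\supp\Gamma$, then the pointwise products satisfy $a\Gamma\lf\id Lb\Gamma$.
\item If $L\not\subseteq\Bw$, then $0\preceq q$ for all $q<1$. If $L\not\subseteq\Fw$, then $p\preceq0$ for all $p<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), restrict $R$ to the edges by renaming, and apply (L6) with $\Delta_s=a(s)\pt*$ and $\Theta_t=b(t)\pt*$. For (2), renaming gives $a(s)\pt s\lf\id Lb(s)\pt s$, and we sum with the coefficients $\Gamma(s)$. For (3), apply (1) with $a=0$ and $b$ the indicator of an isolated right vertex. This gives $0\preceq q$ for some $q>0$, and Lemma~\ref{l:interval} does the rest. The other half is symmetric.
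\end{proof}

An \emph{increase} is a pair $p\preceq q$ with $p<q$, and a \emph{decrease} is one with $p>q$.

\begin{proposition}\label{p:core}
The core of $L$ is
\begin{enumerate}
\item $\St$ or $\Sg$, if there is no increase and no decrease;
\item $\Le$ or $\Le\cap\Bw$, if there is an increase but no decrease;
\item $\Ge$ or $\Ge\cap\Fw$, if there is a decrease but no increase;
\item $\EM$, $\Fw$, $\Bw$ or $\top$, if there are both.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item Here $\preceq$ is equality, so $L\subseteq\Sg$ by Lemma~\ref{l:mass}(1) and Proposition~\ref{p:signed}. Thus $C\subseteq\Sg$, and $C$ relates only subdistributions of equal mass. By scaling it is determined by its restriction to distributions. That restriction is a lifting contained in $\Sg$, so it is $\St$ or $\Sg$ by Theorem~\ref{t:six}.

\item By Lemma~\ref{l:interval}, $p\preceq q$ whenever $0<p\leq q<1$. Let $\Delta\lf RL\Theta$, $A\subseteq S$ and $0<\eta<\frac12$. Apply Lemma~\ref{l:mass}(1) to $a=\eta+\frac121_A$ and $b=\eta+\frac121_{R(A)}$. As there is no decrease,
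\[\eta|\Delta|+\tfrac12\Delta(A)\leq\eta|\Theta|+\tfrac12\Theta(R(A)).\]
Letting $\eta\to0$ and using Theorem~\ref{t:strassen}, we get $L\subseteq\Le$.

Conversely, let $\Delta\lf R\Le\Theta$, say $\Delta\lf R\St\Theta'\leq\Theta$. We can arrange that $\Theta'$ is positive on every non-isolated right vertex $t$ of the support graph of $(\Delta,R,\Theta)$. Indeed, if $\Theta'(t)=0$ and $s$ is a neighbour of $t$, redirect to $t$ a positive amount, at most $\Theta(t)$, of the weight leaving $s$. This gives a witness that is positive at $t$. Now take a convex combination, with positive coefficients, of the original witness and one such witness for each $t$.

Apply Lemma~\ref{l:mass}(2) with $\Gamma=\Theta$, $a=\Theta'/(2\Theta)$ and $b=\frac12$. Its hypothesis holds if no right vertex is isolated. By Lemma~\ref{l:mass}(3) it also holds if $L\not\subseteq\Bw$. In either case $\Theta'\lf\id C\Theta$, and so $\Delta\lf RC\Theta$. Therefore $C=\Le\cap\Bw$ if $L\subseteq\Bw$, and $C=\Le$ otherwise.

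\item This is the mirror image of (2).

\item By Lemma~\ref{l:interval}, $p\preceq q$ for all $p,q\in(0,1)$. For subdistributions $\Xi,\Xi'$ on one set, apply Lemma~\ref{l:mass}(2) with $\Gamma=\frac12(\Xi+\Xi')$, $a=\Xi/(4\Gamma)$ and $b=\Xi'/(4\Gamma)$. These functions take values in $[0,\frac12]$. We obtain $\Xi\lf\id C\Xi'$ whenever the supports are equal. By Lemma~\ref{l:mass}(3), the support may also grow if $L\not\subseteq\Bw$, and it may shrink if $L\not\subseteq\Fw$.

Let $C'$ be the intersection of those of $\top,\Fw,\Bw$ that contain $L$, so that $C\subseteq C'$. Suppose $\Delta\lf R{C'}\Theta$. Choose a subdistribution whose support is the set of edges. The supports of its marginals $\Delta',\Theta'$ consist of the non-isolated vertices. Hence $\Delta\lf\id C\Delta'\lf R\St\Theta'\lf\id C\Theta$, and $C=C'$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Mass one}
Let $K$ be the restriction of $L$ to distributions. It is one of the six liftings, and $K\subseteq C$. Call $L$ \emph{left-guarded} if $1\preceq q$ holds only for $q=1$, and \emph{right-guarded} if $p\preceq1$ holds only for $p=1$.

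\begin{lemma}\label{l:boundary}
\begin{enumerate}
\item If $L$ is left-guarded, then $K\subseteq\Bw$, and $L$ relates no pair with $|\Delta|=1>|\Theta|$.
\item If $L$ is not left-guarded, then $L$ and $C$ agree on the pairs with $|\Delta|=1>|\Theta|$.
\item If $L$ is neither left- nor right-guarded, then $L$ and $C$ agree on pairs of distributions.
\end{enumerate}
The mirror images of (1) and (2) hold as well.
\end{lemma}
\begin{proof}
For (1), let $\Delta\lf RL\Theta$ with $|\Delta|=1$. Apply Lemma~\ref{l:mass}(1) with $a=1$ and $b$ the indicator of the non-isolated right vertices. Then $1\preceq\ex\Theta b$, so these vertices carry mass $1$. Both claims follow.

For (2), Lemma~\ref{l:interval} gives $1\preceq q$ for all $q>0$, and we are in case (3) or (4) of Proposition~\ref{p:core}. Let $\Delta\lf RC\Theta$ with $|\Delta|=1>|\Theta|$. In case (4) put $\Delta'=\frac12\Delta$. In case (3) choose $\Delta''\leq\Delta$ with $\Delta''\lf R\St\Theta$, and put $\Delta'=\frac12(\Delta+\Delta'')$. In both cases
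\[\Delta'\leq\Delta,\qquad\supp{\Delta'}=\supp\Delta,\qquad|\Delta'|<1,\qquad\Delta'\lf RC\Theta .\]
The last two facts give $\Delta'\lf RL\Theta$. The first two give $\Delta\lf\id L\Delta'$, by Lemma~\ref{l:mass}(2) with $\Gamma=\Delta$, $a=1$ and $b=\Delta'/\Delta$. Hence $\Delta\lf RL\Theta$.

For (3), we have $1\preceq\frac12\preceq1$. So $\Delta\lf RC\Theta$ implies $\Delta\lf\id L\frac12\Delta\lf RL\frac12\Theta\lf\id L\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:55}]
Every entry is a relator, by Proposition~\ref{p:examples} and Lemma~\ref{l:guard}.

Conversely, $L$ agrees with $C$ when both masses are below $1$, and with $K$ when both are $1$. Lemma~\ref{l:boundary} settles the mixed cases. It follows that $L$ is $C$, intersected with $\ell(K)$ if $L$ is left-guarded and with $r(K)$ if it is right-guarded. Proposition~\ref{p:core} gives the ten rows. The relator is necessarily left-guarded in its cases (1) and (2), and right-guarded in its cases (1) and (3). Finally $K\subseteq C$, a left guard requires $K\subseteq\Bw$, and a right guard requires $K\subseteq\Fw$. These constraints leave exactly the entries of the table.

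It remains to see that the entries are distinct. Guards are vacuous on masses below $1$, so the core of an entry is the label of its row. Five of the labels restrict to the five liftings other than $\St$. The other five restrict to $\St$, and are told apart on a one-point set by the pairs of masses $(\frac14,\frac12)$, $(0,\frac12)$ and their reverses. By inspection, an entry has $1\preceq\frac12$ exactly when it has no left guard, and $\frac12\preceq1$ exactly when it has no right guard. This recovers the column. If there is a guard, $K$ is recovered as the restriction to distributions.
\end{proof}

\begin{corollary}\label{c:new}
\begin{enumerate}
\item Exactly three relators send identity relations to identity relations, namely $\St$, $\Sg$ and $\Sg\cap\ell(\St)\cap r(\St)$.
\item None of the fourteen entries that involve $\Sg$ has the form $R\mapsto{\sqsubseteq};R^{\St};{\sqsubseteq}$ for a family of preorders $\sqsubseteq$ on subdistributions.
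\item The 55 relators have exactly 41 different actions on identity relations.
\end{enumerate}
\end{corollary}
\begin{proof}
Both $\id^{\St}$ and $\id^{\Sg}$ are equality, and a relator that preserves identities falls under case (1) of Proposition~\ref{p:core}. This gives (1). Replacing $\Sg$ by $\St$ throughout one of the fourteen entries gives a strictly smaller entry with the same action on identities. But a relator $L$ of the form in (2) has ${\sqsubseteq}=\id^L$, so by (L4) it is contained in every relator with that action. This gives (2). For (3), the tests that separate the other 41 entries use only identity relations.
\end{proof}

The number 41 agrees with Sato's count of preorders \cite{Sat14}, which our proof does not use. The argument for (2) also shows that no preorder on distributions induces the lifting $\Sg$.

\section{Justifying the axioms and the standard lifting}\label{s:just}
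We now return to distributions.

\subsection{The role of convexity}
A \emph{lax extension} is an operation $L\supseteq\St$ on distributions that satisfies (L3) and (L4). It is \emph{normal}, or identity-preserving, if $\id^L$ is always equality. Lemma~\ref{l:basic} holds for lax extensions, and the liftings are the lax extensions that satisfy (L2).

Without (L2) there is no finite classification. On the other hand, in the finite setting (L2) is equivalent to the property that one uses to reason about parallel composition. Say that $L$ \emph{respects products} if $\Delta\lf RL\Theta$ implies $\Delta\times\Gamma\lf{(R\times\id)}L\Theta\times\Gamma$ for every distribution $\Gamma$.

\begin{theorem}\label{t:lax}
\begin{enumerate}
\item The signed lifting is the greatest normal lax extension.
\item There are at least $2^{2^{\aleph_0}}$ normal lax extensions.
\item In the finite setting, a lax extension respects products if and only if it is one of the six liftings.
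\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item The signed lifting is normal. If $L\not\subseteq\Sg$, renaming by the indicator of an unbalanced component gives $\beta_p\lf\id L\beta_q$ with $p\neq q$, so $L$ is not normal.

\item For $P\subseteq(0,\frac12)$ put $P^*=\{0,1\}\cup P\cup\{1-p\mid p\in P\}$. Let $L_P$ consist of the pairs in $\St$, together with those pairs in $\Sg$ for which every union of components has $\Delta$-mass in $P^*$. This operation is normal. It satisfies (L3), because adding edges only merges components. For (L4), take $a,c$ in (\ref{e:comp}) to be the indicators of a union of components of the composite. Then $b$ is an indicator too, so that union has the same mass as a union of components in each factor. If either factor is of the second kind, so is the composite. Otherwise the composite lies in $\St$.

For $0<p<\frac12$ and $R=N\cup\{(*,*)\}$, the relation $R^{L_P}$ holds between $p\beta_{2/3}+(1-p)\pt*$ and $p\beta_{1/3}+(1-p)\pt*$ exactly when $p\in P$. So the $L_P$ are distinct.

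\item A lifting respects products by renaming and (L2), since $\Delta\times\Gamma=\sum_u\Gamma(u)(\Delta\times\pt u)$. Conversely, suppose $L$ respects products and $\Delta\lf RL\Theta$. Let $\Xi$ be a distribution on $S\uplus T$, and take $\Gamma=p\pt*+(1-p)\Xi$ with $*$ fresh. The map $(x,*)\mapsto x$, $(x,z)\mapsto z$ sends $R\times\id$ into $\sqsubseteq_R$. Renaming gives
\[p\Delta+(1-p)\Xi\ \sqsubseteq_R^L\ p\Theta+(1-p)\Xi .\]
So in a finite sum $\sum_ip_i\Delta_i$ we may replace each $\Delta_i$ by $\Theta_i$ in turn. This proves (L2), and Theorem~\ref{t:six} applies.\qedhere
\end{enumerate}
\end{proof}

\subsection{What singles out the standard lifting}

\begin{lemma}\label{l:equiv}
If $E$ is an equivalence relation, then $E^{\Sg}=E^{\St}$.
\end{lemma}
\begin{proof}
Let $\Delta\lf E\Sg\Theta$. For any set $A$, the indicator of $E(A)$ is matched with itself. So $\Delta(A)\leq\Delta(E(A))=\Theta(E(A))$, and Theorem~\ref{t:strassen} applies.
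\end{proof}

Deng and Du show that if $R$ is the set of pairs at distance $0$ in a pseudometric, then $R^{\St}$ is the set of pairs at Kantorovich distance $0$ \cite[Section~3.1]{DD11}. Such an $R$ is an equivalence relation. Their correspondence therefore holds for the signed lifting too, and does not choose between the two.

Another property in their paper does \cite[Section~2]{DD11}. Say that $L$ is \emph{decomposable} if $\sum_ip_i\Delta_i\lf RL\Theta$, with all $p_i>0$, implies $\Theta=\sum_ip_i\Theta_i$ for some distributions with $\Delta_i\lf RL\Theta_i$.

\begin{theorem}\label{t:unique}
For a lifting $L\neq\top$, the following are equivalent.
\begin{enumerate}
\item $L$ is the standard lifting.
\item $R^L$ is topologically closed for every relation $R$ between finite sets.
\item Both $L$ and its mirror are decomposable.
\end{enumerate}
\end{theorem}
\begin{proof}
The standard lifting is closed by Theorem~\ref{t:strassen}. It is decomposable: if $w$ is a weight function for $\Delta=\sum_ip_i\Delta_i$ and $\Theta$, take $\Theta_i(t)=\sum_{s\in\supp\Delta}\Delta_i(s)w(s,t)/\Delta(s)$.

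Suppose $L\neq\St$, so that $\beta_p\lf NL\beta_q$ for all $p,q\in(0,1)$. Closedness would give $\pt1\lf NL\pt0$, which among the six liftings holds only for $\top$. So (2) fails. For (3), pass to the mirror if necessary, so that $L\subseteq\Bw$. Decomposing $\beta_{2/3}\lf NL\beta_{1/3}$ would give $\beta_{1/3}=\frac23\Theta_1+\frac13\Theta_0$ with $\pt1\lf N\Bw\Theta_1$. This forces $\Theta_1=\pt1$, which is impossible.
\end{proof}

\section{Probabilistic bisimulation}\label{s:bis}
A \emph{probabilistic labelled transition system} (pLTS) has transitions $s\xrightarrow{a}\Delta$ from states to distributions. For a lifting $L$, a relation $R$ is an \emph{$L$-simulation} if $s\mathrel Rt$ and $s\xrightarrow a\Delta$ imply $t\xrightarrow a\Theta$ for some $\Theta$ with $\Delta\lf RL\Theta$. It is an \emph{$L$-bisimulation} if $R^{-1}$ is an $L$-simulation as well.

Both classes of relations contain the identity, and by (L3) and (L4) they are closed under union and composition. Their largest members are thus a preorder $\precsim_L$ and an equivalence $\sim_L$. Probabilistic bisimilarity is $\sim_{\St}$.

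\begin{theorem}\label{t:bisim}
\begin{enumerate}
\item $\sim_L$ is probabilistic bisimilarity on every pLTS if and only if $L$ is $\St$ or $\Sg$.
\item There is a finite pLTS on which the six preorders $\precsim_L$ are pairwise distinct.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly ${\sim_{\St}}\subseteq{\sim_{\Sg}}$. Since $\sim_{\Sg}$ is an equivalence, it is a $\St$-bisimulation by Lemma~\ref{l:equiv}. (This is an instance of a general fact about normal lax extensions \cite{MV15}.)

Now take a state $u$ without transitions, and states $v,v'$ whose only transitions are $v\xrightarrow b\pt u$ and $v'\xrightarrow c\pt u$. For each distribution $\Delta$ on these states that is needed below, add a state $s_\Delta$ whose only transition is $s_\Delta\xrightarrow a\Delta$.

Let $\Delta\neq\Theta$ both have support $\{v,v'\}$. Then $s_\Delta$ and $s_\Theta$ are not probabilistically bisimilar, but $s_\Delta\sim_Ls_\Theta$ whenever $\EM\subseteq L$. This completes (1).

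For every $L$, the preorder $\precsim_L$ is a copy of $N$ on $\{u,v\}$ and the identity on $\{v,v'\}$. Moreover $s_\Delta\precsim_Ls_\Theta$ if and only if $\Delta\lf{(\precsim_L)}L\Theta$. So the four triples that separate the liftings in the proof of Theorem~\ref{t:six} also separate the preorders.
\end{proof}

Thus a signed bisimulation is a valid witness of probabilistic bisimilarity, and such witnesses compose. To compare two distributions one traverses the support graph once and adds up the masses in each component, so no maximum flow has to be computed. As with the twisted bisimulations of \cite{GHNSW25}, the witnesses can also be smaller.

\begin{proposition}\label{p:small}
For each $n\geq2$ there is a pLTS with $2n+1$ states, one transition per state and supports of size at most two, that has the following property. Some pair of states lies in a $\Sg$-bisimulation with $2n$ pairs, while every $\St$-bisimulation containing it has at least $n(n+1)$ pairs.
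\end{proposition}
\begin{proof}
Take states $s_i$ for $i\in\mathbb Z_n$ and $t_j$ for $j\in\mathbb Z_{n+1}$, with
\[s_i\xrightarrow a\tfrac23\pt{s_{i+1}}+\tfrac13\pt{s_0},\qquad t_j\xrightarrow a\tfrac23\pt{t_{j+1}}+\tfrac13\pt{t_0}.\]
Every weight function for these two distributions gives $(s_{i+1},t_{j+1})$ weight at least $\frac13$. So a $\St$-bisimulation containing $(s_0,t_0)$ contains $(s_k,t_k)$ for every $k\geq0$. These are $n(n+1)$ pairs, because $n$ and $n+1$ are coprime.

The relation $\{(s_i,t_j)\mid i=0\text{ or }j=0\}$ has $2n$ pairs. Each of the support graphs to be checked is spanned by the walk $s_{i+1},t_0,s_0,t_{j+1}$. It is therefore connected, and the relation is a $\Sg$-bisimulation.
\end{proof}

\section{Conclusion}\label{s:con}
We have asked how much freedom there is in lifting a relation to discrete distributions, when the lifting has to respect point distributions, convex combinations, inclusion and composition.
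\begin{enumerate}
\item There are six liftings to distributions, and 55 relators on subdistributions.
\item Probabilistic bisimilarity is forced: both liftings that see more than supports produce it.
\item The lifting itself is not forced, and neither is similarity. To exclude the signed lifting one needs a further requirement, such as closure under limits or decomposability.
\end{enumerate}
In this precise sense the uniqueness suggested by Deng and Du holds for bisimilarity, and holds for the lifting after one more axiom. Our proofs rely on supports being sets of atoms, and we leave open the corresponding classification for general probability measures.

\end{document}
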